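# Tails of the Optimal Probability and Truncation Rates in Robust Utility Problems with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the robust utility problem with jumps and a time-consistent penalty bounded below by relative entropy, in units where the entropy has coefficient one. Let the loss $X$ satisfy $E[e^{pX^+}+e^{qX^-}]<\infty$ with $p>1$ and $q>0$, and put $\kappa=p(q+1)/(p+q)$. Suppose that the entropy bound holds mark by mark, which is automatic without jumps. We prove that the log-density of an optimal probability has, under that probability, a tail $O(a^{-\kappa})$. The errors made by replacing $X$ with $X\wedge n$ are summable against $n^{\kappa-2}$. On sets where the above moments are bounded, the value has modulus of continuity $(\log 1/\varepsilon)^{1-\kappa}$ in $L^1$. Explicit examples, with and without jumps, show that the three bounds are optimal. Without the mark-by-mark condition, we show by an example that finite entropy cannot be improved and that truncation can converge arbitrarily slowly, even for losses with all exponential moments.

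## Introduction

An agent who distrusts a reference model $P$ may evaluate a loss $X$ by
$$\rho(X)=\sup_Q\big(E_Q[X]-\gamma_0(Q)\big),$$
where the penalty $\gamma_0(Q)$ measures how implausible the model $Q$ is. When $X$ is unbounded, one would like to know how singular the optimal $Q$ can be, and how well $\rho(X)$ is approximated by the values of bounded losses. For the entropic penalty the answers are explicit. If $E[e^{pX}]<\infty$ for some $p>1$, the optimal density is proportional to $e^X$ and lies in $L^p$, and truncation at level $n$ costs $O(e^{-(p-1)n})$.

The stochastic control approach to this problem for unbounded data was developed by Bordigoni et al. (2007) with entropic penalties. Faidi et al. (2013) treated, in a Brownian filtration, time-consistent penalties that are only bounded below by the entropy. Kaakaï et al. (2022) extended the problem to filtrations with jumps. Assuming exponential moments of all orders and a Lindeberg condition, they obtain an optimal probability, and their estimates show that it has finite entropy.

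In the Brownian case more is known. For bounded losses, BMO theory puts the optimal density in some $L^{1+\delta}$ (see Kazamaki, 1994). For unbounded losses, Delbaen et al. (2011) obtain finite entropy from a single exponential moment of large enough order, and Fan et al. (2024) prove attainment under several growth conditions. Hu et al. (2026, Proposition 3.4) obtain a second moment for the accumulated entropy in a forward–backward system whose value has Gaussian tails. Stability in the terminal condition is proved, without a rate, by Briand and Hu (2008) and Mocha and Westray (2011). We are not aware of sharp results on either question for unbounded losses and general penalties of this type.

In this paper, we determine how far the finite entropy estimate of Kaakaï et al. (2022) can be improved, and what this implies for approximation. We first assume that removing the distortion of any set of jumps saves at least its entropy. For losses with $E[e^{pX^+}+e^{qX^-}]<\infty$, where $p>1$ and $q>0$, everything is then governed by the exponent
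$$\kappa=\frac{p(q+1)}{p+q},$$
with $\kappa=p$ for nonnegative losses. Theorem 2.5 gives an optimal probability $Q$ and the bounds
$$Q\Big(\log\frac{dQ}{dP}>a\Big)\le Ca^{-\kappa},\qquad \sum_{n\ge1}n^{\kappa-2}\big(\rho(X)-\rho(X\wedge n)\big)\le C,$$
together with a logarithmic modulus of continuity for $\rho$.

Our main lower bound, Theorem 3.2, shows that these estimates are exact in two simple models, one of which corresponds to the BSDE generator $z_1^2/2$ in dimension two. In these models, *every* nonincreasing sequence summable against $n^{\kappa-2}$ is, up to a constant, a lower bound for the truncation errors of some loss with the above moments. With exponential moments of all orders, the tail and the error decay faster than any power, and nothing more can be said (Theorem 3.3). In particular, the optimal density may belong to no $L^{1+\delta}$, and Hölder stability fails.

Finally, without the mark-by-mark condition, jumps change the answer. For a constraint on the entropy rate, no improvement on finite entropy holds and truncation has no rate, even with all exponential moments (Theorem 4.1).

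The upper bounds rest on a differential inequality for the tail of the log-density. This device is familiar from the Garsia–Neveu lemma and from self-improving inequalities for weights; compare the sharp exponent for $A_1$ weights in Bojarski et al. (1992).

Section 1 describes the framework. Section 2 proves the upper bounds and Section 3 their optimality. Section 4 treats general penalties. The Appendix contains a compactness lemma.

## 1 Framework of the problem

### 1.1 Setting and notations

Let $(\Omega,\mathcal F,\mathbb F,P)$ satisfy the usual conditions on $[0,T]$, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. It carries a $d$-dimensional Brownian motion $W$ and an integer-valued random measure $\mu$ on $[0,T]\times E$, where $E=\mathbb R^d\setminus\{0\}$. The compensator of $\mu$ is
$$\nu(dt,dx)=\nu_t(dx)\,dt=\xi_t(x)\lambda(dx)\,dt,$$
with $\lambda$ $\sigma$-finite and $\xi$ predictable, positive and bounded. The case $\lambda=0$ is allowed. We write $\tilde\mu=\mu-\nu$, denote integrals against random measures by $\star$, and write $E[\cdot]$ for expectation under $P$.

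We assume that every local martingale is the sum of a constant and stochastic integrals against $W$ and $\tilde\mu$, in the sense of Jacod and Shiryaev (2003, Section III.4). Unlike Kaakaï et al. (2022), we do not require jump integrands to be square integrable, since those of a density need not be.

For $Q\ll P$ with density process $D$, put $L=\log D$ and $L^*=\sup_{t\le T}L_t$. The *characteristics* $(\eta,\psi)$ of $Q$ are defined on $\{D_->0\}$ by
$$dD_t=D_{t-}\Big(\eta_t\,dW_t+\int_E\psi_t(x)\,\tilde\mu(dt,dx)\Big),\qquad\psi\ge-1,$$
and are zero elsewhere. Under $Q$, the process $W$ has drift $\eta$ and $\mu$ has compensator $(1+\psi)\nu$. With $f(u)=(1+u)\log(1+u)-u$, define the entropy rate
$$h(t,\eta,\psi)=\tfrac12|\eta|^2+\int_Ef(\psi(x))\,\nu_t(dx).$$
We use the classical identity in $[0,\infty]$ (see Léonard, 2012, and Kaakaï et al., 2022, Proposition 1.1)
$$H(Q|P):=E_Q[L_T]=E_Q\int_0^Th(t,\eta_t,\psi_t)\,dt.\tag{1.1}$$
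We also use the entropy inequality $E_Q[Z]\le H(Q|P)+\log E[e^Z]$.

### 1.2 The optimization problem

A penalty rate is a function $r(t,\omega,\eta,\psi)\in[0,\infty]$ of $\eta\in\mathbb R^d$ and of the $\lambda$-class of a Borel function $\psi\ge-1$. It is assumed progressively measurable along predictable $(\eta,\psi)$. We consider two assumptions.

**$(\mathcal A_r)$** The function $r$ is convex in $(\eta,\psi)$, is lower semicontinuous for convergence of $\eta$ and $\lambda$-a.e. convergence of $\psi$, and vanishes at $(0,0)$. Moreover, $r\ge h-K$ for a constant $K\ge0$.

**$(\mathcal A_m)$** For every Borel set $G\subset E$,
$$r(t,\eta,\psi)\ge r(t,\eta,\psi\mathbf 1_{G^c})+\int_Gf(\psi(x))\,\nu_t(dx).$$

The mark-by-mark condition $(\mathcal A_m)$ is void when $\lambda=0$. It also holds when $r=r_0(t,\eta)+\int_Er_1(t,x,\psi(x))\nu_t(dx)$ with $r_1\ge f$ and $r_1(t,x,0)=0$.

We put
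$$\gamma_0(Q)=E_Q\int_0^Tr(t,\eta_t,\psi_t)\,dt,\qquad\mathcal Q_f=\{Q\ll P:\gamma_0(Q)<\infty\},$$
$$J_X(Q)=E_Q[X]-\gamma_0(Q),\qquad\rho(X)=\sup_{Q\in\mathcal Q_f}J_X(Q),\qquad\mathrm{err}_n(X)=\rho(X)-\rho(X\wedge n).$$
A probability attaining $\rho(X)$ is called *optimal*.

**Remark 1.1.** Kaakaï et al. (2022) minimize $E_Q[\mathcal U^\delta_{0,T}+\beta\int_0^TS^\delta_tr_t\,dt]$, where $\mathcal U^\delta_{0,T}$ is a discounted utility, $S^\delta$ is the discount factor and $r\ge K_1h-K_2$. Let $k=\beta K_1e^{-\|\delta\|_\infty T}$. The rate $\beta S^\delta r/k$ is at least $h-K_2/K_1$. With this rate and $X=-\mathcal U^\delta_{0,T}/k$, their infimum equals $-k\rho(X)$. Their assumption on the utilities implies that $X$ belongs to $L^{\exp}$, the space of variables with exponential moments of all orders.

For $p\in(1,\infty)$, $q\in(0,\infty]$ and $M\ge2$, let
$$\mathcal X=\mathcal X(p,q,M)=\{X:\ E[e^{pX^+}+e^{qX^-}]\le M\}.$$
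When $q=\infty$, we require $X\ge0$ and set $e^{qX^-}=1$ and $1/q=0$. We use the constants
$$b=1+\frac1q,\qquad\kappa=\frac{b}{1/p+1/q}>1,\qquad c=\frac{bp}{p-1}=\frac{\kappa}{\kappa-1}.$$
Unless stated otherwise, $C$ denotes a positive constant depending only on $p,q,M$ and $KT$.

**Proposition 1.2.** *Assume $(\mathcal A_r)$ and let $X\in\mathcal X$. Then $X\in L^1(Q)$ for all $Q\in\mathcal Q_f$, $|\rho(X)|\le C$, and $\mathrm{err}_n(X)\downarrow0$. If $J_X(Q)\ge J_X(P)-1$, then $\gamma_0(Q)+H(Q|P)\le C$. If $X$ is bounded above, an optimal probability exists.*

*Proof.* By (1.1), $H(Q|P)\le\gamma_0(Q)+KT$. The entropy inequality then gives the integrability of $X$ and
$$J_X(Q)\le\frac{\log M+KT}{p}-\Big(1-\frac1p\Big)\gamma_0(Q).$$
Since $J_X(P)\ge-(\log M)/q$, the stated bounds follow. Monotone convergence under each $Q$ gives $\rho(X\wedge n)\uparrow\rho(X)$. For the last assertion, apply Lemma 5.1 to a maximizing sequence. ∎

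## 2 Estimates for the optimal probability and upper bounds

### 2.1 Auxiliary estimates

In this subsection $(\mathcal A_r)$ and $(\mathcal A_m)$ hold, $X\in\mathcal X$, and $Q$ is optimal for $X$. Pathwise statements hold $Q$-a.s. We introduce the càdlàg processes
$$A_t=\int_0^tr(s,\eta_s,\psi_s)\,ds,\qquad Y_t=E_Q[X-A_T\,|\,\mathcal F_t]+A_t,$$
$$\underline Y_t=E[X\,|\,\mathcal F_t],\qquad m_t=E[e^{pX^+}+e^{qX^-}\,|\,\mathcal F_t].$$
For a stopping time $\sigma\le T$, let $Q^\sigma$ be the probability with density $D_\sigma$. It follows $Q$ up to time $\sigma$ and $P$ afterwards.

**Lemma 2.1.** *For every stopping time $\sigma\le T$,*
$$J_X(Q)-J_X(Q^\sigma)=E_Q[Y_\sigma-\underline Y_\sigma],\tag{2.1}$$
$$E_Q[L_T-L_\sigma]\le E_Q[X-Y_\sigma]+KT\,Q(\sigma<T).\tag{2.2}$$
*Moreover, $\underline Y\le Y$ and $pY\le\log m+KT$.*

*Proof.* The characteristics of $Q^\sigma$ are $(\eta,\psi)\mathbf 1_{[0,\sigma]}$, so $J_X(Q^\sigma)=E_Q[\underline Y_\sigma-A_\sigma]$. Optional sampling gives $J_X(Q)=E_Q[Y_\sigma-A_\sigma]$, which proves (2.1).

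Applying (1.1) to $Q$ and $Q^\sigma$ gives $E_Q[L_T-L_\sigma]=E_Q\int_\sigma^Th\,dt$. Since $h\le r+K$ and $E_Q[A_T-A_\sigma]=E_Q[X-Y_\sigma]$, we obtain (2.2).

Now take $\sigma$ equal to $t$ on an arbitrary set of $\mathcal F_t$ and to $T$ elsewhere. Optimality and (2.1) give $\underline Y_t\le Y_t$, while (2.2) gives
$$E_Q[L_T-L_t|\mathcal F_t]-KT\le E_Q[X|\mathcal F_t]-Y_t.$$
The right-hand side is nonnegative, so the inequality is preserved if we multiply that side by $p$. By Jensen's inequality,
$$pY_t\le E_Q[pX-(L_T-L_t)\,|\,\mathcal F_t]+KT\le\log m_t+KT.\qquad∎$$

The next lemma is the only place where $(\mathcal A_m)$ is used. It says that a large jump of the log-density must be matched by a jump of the value.

**Lemma 2.2.** *For all $t$, if $\Delta L_t>1$ then $\Delta Y_t\ge\Delta L_t-1$.*

*Proof.* Let $N=Y-A$. It is a $Q$-martingale with the same jumps as $Y$. By the representation property, applied to the $P$-martingales $D$ and $DN$, the processes $L$ and $N$ jump only at atoms $(t,x)$ of $\mu$. At such an atom, $\Delta L_t=\log(1+\psi_t(x))$ and $\Delta N_t=Z_t(x)$ for a predictable function $Z$.

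Since $\psi\le2f(\psi)$ when $\psi>e-1$, the process $\psi\mathbf 1_{\{\psi>e-1\}}\star\nu$ is finite and continuous. Let $\tau_n$ be the first time it reaches $n$, and put
$$G_n=\{t\le\tau_n,\ \psi>e-1,\ |Z|\le n,\ Z<\log(1+\psi)-1\}.$$
It suffices to prove $\mu(G_n)=0$ for every $n$.

Let $R$ be the stochastic exponential of $-\frac{\psi}{1+\psi}\mathbf 1_{G_n}\star(\mu-(1+\psi)\nu)$. Explicitly,
$$R_t=\exp(\psi\mathbf 1_{G_n}\star\nu_t)\prod(1+\psi_s(x))^{-1},$$
where the product runs over the finitely many atoms of $\mu$ in $G_n$ up to time $t$. Thus $0<R\le e^n$, and $dQ'=R_T\,dQ$ defines a probability equivalent to $Q$. By Girsanov's theorem, its characteristics are $(\eta,\psi\mathbf 1_{G_n^c})$. By $(\mathcal A_m)$, its accumulated penalty is at most $A_T-f(\psi)\mathbf 1_{G_n}\star\nu_T$. In particular $Q'\in\mathcal Q_f$.

The $Q$-compensator of $[R,N]$ is $-R_-\psi Z\mathbf 1_{G_n}\star\nu$. Hence $N+\psi Z\mathbf 1_{G_n}\star\nu$ is a $Q'$-local martingale. It is of class (D) under $Q'$, because $R_T$ and the second term are bounded. As $N_0=J_X(Q)$ and $N_T=X-A_T$, we get
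$$0\ge J_X(Q')-J_X(Q)\ge E_{Q'}\big[(f(\psi)-\psi Z)\mathbf 1_{G_n}\star\nu_T\big].$$
On $G_n$ we have $f(\psi)\ge\psi(\log(1+\psi)-1)>\psi Z$. Therefore $\nu(G_n)=0$, and so $\mu(G_n)=0$. ∎

**Lemma 2.3.** *There is a random variable $\Xi\ge1$ with $Q(\Xi>u)\le Ce^{-u}$ such that, for all $t$,*
$$\log m_t\le L_t+\Xi,\qquad pY_t\le L_t+\Xi,\qquad-Y_t\le-\underline Y_t\le(L_t+\Xi)/q,\tag{2.3}$$
$$L^*\le L_T+2\log(1+L^*)+\Xi,\tag{2.4}$$
$$L_t-Y_t\le b(L_{t-}+2\Xi),\qquad L_t\le c(L_{t-}+3\Xi).\tag{2.5}$$

*Proof.* The process $m/D$ is a nonnegative $Q$-supermartingale. So $\Xi_1=\log^+\sup_t(m_t/D_t)$ satisfies $Q(\Xi_1>u)\le Me^{-u}$.

Next, $D^*=e^{L^*}$ satisfies $P(D^*>x)\le1/x$. Hence
$$E_Q\Big[\frac{e^{L^*-L_T}}{(1+L^*)^2}\Big]\le E\Big[\frac{D^*}{(1+\log D^*)^2}\Big]\le1+\int_1^\infty\frac{dx}{x(1+\log x)^2}=2.$$
So $\Xi_2=(L^*-L_T-2\log(1+L^*))^+$ satisfies $Q(\Xi_2>u)\le2e^{-u}$.

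Take $\Xi=1+KT+\max(\Xi_1,\Xi_2)$. Then (2.4) holds, and (2.3) follows from Lemma 2.1 and the Jensen bound $-\underline Y\le(\log m)/q$.

If $\Delta L_t\le1$, then (2.3) gives $L_t-Y_t\le bL_t+\Xi/q\le b(L_{t-}+1)+\Xi/q$. If $\Delta L_t>1$, then Lemma 2.2 and (2.3) give $L_t-Y_t\le L_{t-}-Y_{t-}+1\le bL_{t-}+1+\Xi/q$. This proves the first part of (2.5). Adding $Y_t-L_t/p\le\Xi/p$ gives the second. ∎

For $a>0$, let $\sigma_a=\inf\{t\le T:L_t>a\}$ and $\Omega_a=\{L^*>a\}=\{\sigma_a\le T\}$. On $\Omega_a$, define
$$\Theta_a=b(a+2\Xi)-(L_{\sigma_a}-Y_{\sigma_a}).$$
By (2.5),
$$\Theta_a\ge a-\sup_{s<\sigma_a}L_s\ge0.\tag{2.6}$$

**Proposition 2.4.** *For $a\ge1$, we have $Q(L^*>a)\le Ca^{-\kappa}$ and $E_Q[(L^*-a)^+]\le Ca^{1-\kappa}$. Moreover,*
$$\int_3^\infty a^{\kappa-2}\,E_Q[\Theta_a+L_{\sigma_a}-a\,;\,\Omega_a]\,da\le C.\tag{2.7}$$

*Proof.* Put $F(a)=Q(\Omega_a)$, $\bar F(a)=E_Q[(L^*-a)^+]$ and $s(a)=E_Q[\Theta_a;\Omega_a]$. Then $\bar F'=-F$ almost everywhere. By (2.4) and Proposition 1.2, $E_Q[L^*]\le C$. Also,
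$$E_Q[\Xi;\Omega_a]\le\sqrt a\,F(a)+E_Q[(\Xi-\sqrt a)^+]\le\sqrt a\,F(a)+Ce^{-\sqrt a}.\tag{2.8}$$

**Step 1: a differential inequality.** Apply (2.2) with $\sigma=\sigma_a\wedge T$. This gives
$$E_Q[L_T-X;\Omega_a]\le E_Q[L_{\sigma_a}-Y_{\sigma_a};\Omega_a]+KT\,F(a)\le baF(a)-s(a)+CE_Q[\Xi;\Omega_a].$$
Since $X=Y_T\le(L_T+\Xi)/p$ and $s\ge0$, it follows that
$$E_Q[L_T;\Omega_a]\le caF(a)-s(a)+CE_Q[\Xi;\Omega_a].$$
We have $E_Q[L^*;\Omega_a]=aF+\bar F$, and $\log(1+x)\le\log(1+a)+(x-a)/(1+a)$. So (2.4) and (2.8) yield, for $a\ge3$,
$$\frac{a-1}{a+1}\,\bar F+s\le(c-1)aF+C\sqrt a\,F+Ce^{-\sqrt a}.$$
As $c-1=1/(\kappa-1)$, there is a constant $C_0$ such that
$$(\kappa-1)(\bar F+s)\le(a+C_0\sqrt a)F+Ce^{-\sqrt a},\qquad a\ge3.\tag{2.9}$$

**Step 2: integration.** Let $\varphi(a)=(\sqrt a+C_0)^{2\kappa-2}$, so that $\varphi'=(\kappa-1)\varphi/(a+C_0\sqrt a)$. Multiplying (2.9) by $\varphi/(a+C_0\sqrt a)$ gives
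$$(\varphi\bar F)'+\varphi's\le C\varphi'e^{-\sqrt a}.$$
Integrating from $3$, we obtain $\bar F(a)\le Ca^{1-\kappa}$ and $\int_3^\infty a^{\kappa-2}s(a)\,da\le C$. The tail bound follows from $F(2a)\le\bar F(a)/a$.

**Step 3: the overshoot.** We have $L_{\sigma_a}>a$ exactly when $a\in[u,v)$ for some jump of the running maximum of $L$ from $u$ to $v$. For such $a$, $L_{\sigma_a}-a=v-a$, and $\Theta_a\ge a-u$ by (2.6).

If $u\ge3\Xi$, then $v\le2cu$ by (2.5). The weight $a^{\kappa-2}$ then varies by a bounded factor on $[u,v]$, so
$$\int_u^va^{\kappa-2}(v-a)\,da\le C\int_u^va^{\kappa-2}(a-u)\,da\le C\int_u^va^{\kappa-2}\Theta_a\,da.$$
If $u<3\Xi$, then $v\le6c\Xi$. All jumps of this second kind together contribute at most $\int_3^{6c\Xi}6c\Xi\,a^{\kappa-2}da\le C\Xi^\kappa$. Summing over the jumps, taking expectations and using Step 2 proves (2.7). ∎

### 2.2 Tails, truncation and stability

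**Theorem 2.5.** *Assume $(\mathcal A_r)$ and $(\mathcal A_m)$, and let $X\in\mathcal X(p,q,M)$.*

1. *An optimal probability exists, and every optimal $Q$ satisfies $Q(L^*>a)\le Ca^{-\kappa}$ for $a\ge1$.*
2. $\sum_{n\ge1}n^{\kappa-2}\,\mathrm{err}_n(X)\le C$.
3. *If $X'\in\mathcal X(p,q,M)$ and $E|X-X'|\le\varepsilon\le1/2$, then $|\rho(X)-\rho(X')|\le C(\log1/\varepsilon)^{1-\kappa}$.*

*Proof.* **Step 1: a change of measure estimate.** Let $Q$ be optimal for some element of $\mathcal X$. Let $X',X''\in\mathcal X$ satisfy $E|X'-X''|\le\varepsilon\le1/2$. We claim that
$$E_Q|X'-X''|\le C(\log1/\varepsilon)^{1-\kappa}.\tag{2.10}$$
With $\vartheta=\min(p,q)$, the variable $\Xi'=\log^+(e^{\vartheta|X'|}/D_T)$ satisfies $Q(\Xi'>u)\le Me^{-u}$ and $\vartheta|X'|\le L^*+\Xi'$. Proposition 2.4 and the argument of (2.8) give $E_Q[|X'|;\Omega_a]\le Ca^{1-\kappa}$ for $a\ge1$. The same holds for $X''$. Off $\Omega_a$ we have $D_T\le e^a$, so
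$$E_Q|X'-X''|\le e^a\varepsilon+Ca^{1-\kappa}.$$
Taking $a=1+\frac12\log(1/\varepsilon)$ proves the claim.

**Step 2: assertions 1 and 3.** Let $Q_j$ be optimal for $X\wedge j$. By Proposition 1.2, the $\gamma_0(Q_j)$ are bounded and $J_X(Q_j)\ge\rho(X\wedge j)\to\rho(X)$. Since $E[(X-n)^+]\le Me^{-pn}$, (2.10) gives $\sup_jE_{Q_j}[(X-n)^+]\le Cn^{1-\kappa}$ for large $n$. The probability $Q$ provided by Lemma 5.1 therefore satisfies
$$J_X(Q)\ge J_{X\wedge n}(Q)\ge\liminf_jJ_{X\wedge n}(Q_j)\ge\rho(X)-Cn^{1-\kappa}.$$
Letting $n\to\infty$ shows that $Q$ is optimal. The tail bound is in Proposition 2.4. Assertion 3 follows from $\rho(X)-\rho(X')\le E_Q[X-X']$, (2.10) and symmetry.

**Step 3: assertion 2.** Let $n\ge6c$ be real, and put $a=n/(2c)$ and $\sigma=\sigma_a\wedge T$. Using $Q^\sigma$ as a competitor for $X\wedge n$, we get from (2.1)
$$\mathrm{err}_n(X)\le E_Q[Y_{\sigma_a}-\underline Y_{\sigma_a};\Omega_a]+E_Q\big[E[(X-n)^+|\mathcal F_\sigma]\big].$$
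On $\Omega_a$, (2.3) and the definition of $\Theta_a$ give
$$Y_{\sigma_a}-\underline Y_{\sigma_a}\le\Theta_a+b(L_{\sigma_a}-a).$$
For the second term, (2.3) and (2.5) give $\log m_\sigma\le L_\sigma+\Xi\le n/2+4c\Xi$. We use $x^+\le\log(1+e^x)$, Jensen's inequality, and $\log(1+y)\le8c\,y^{1/(8c)}$ to obtain
$$E[(X-n)^+|\mathcal F_\sigma]\le\log(1+e^{-n}m_\sigma)\le8c\,e^{\Xi/2-n/(16c)}.$$
Consequently,
$$\mathrm{err}_n(X)\le b\,E_Q[\Theta_a+L_{\sigma_a}-a;\Omega_a]+Ce^{-n/(16c)}.$$
By (2.7), $\int_{6c}^\infty n^{\kappa-2}\,\mathrm{err}_n(X)\,dn\le C$. Since $\mathrm{err}_n(X)$ is nonincreasing in $n$ and bounded by $C$, assertion 2 follows. ∎

When $p=q$, the exponent is $\kappa=(p+1)/2$. Letting $p\to\infty$ gives the following.

**Corollary 2.6.** *Assume $(\mathcal A_r)$ and $(\mathcal A_m)$, and let $X\in L^{\exp}$. For every $k$, every optimal $Q$ satisfies $E_Q[(L^*)^k]<\infty$, and $\mathrm{err}_n(X)=O(n^{-k})$.*

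## 3 Optimality of the bounds

### 3.1 Construction of the examples

We work in either of the following models. In both, the agent trusts a real Brownian motion $B$ and doubts a second, independent noise.

* **(M1)** The filtration is generated by a planar Brownian motion $W=(W^1,B)$, and $\lambda=0$. The rate is $r=\frac12|\eta^1|^2$ if $\eta^2=0$, and $r=\infty$ otherwise.
* **(M2)** The filtration is generated by $W=B$ and a Poisson random measure with intensity $dt\,\lambda(dx)$, where $\lambda(E)=\infty$. The rate is $r=\int_Ef(\psi)\,d\lambda$ if $\eta=0$, and $r=\infty$ otherwise.

Both models satisfy $(\mathcal A_r)$ with $K=0$, and $(\mathcal A_m)$. The set $\mathcal Q_f$ consists of the probabilities of finite entropy under which $B$ is an $\mathbb F$-Brownian motion, and $\gamma_0=H(\cdot|P)$ on this set. On any time interval, the increments of each noise generate events of any prescribed probability in $(0,1)$. For the Poisson measure, take the absence of atoms in a suitable rectangle.

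Fix $q\in(0,\infty]$ and an integer $k_0\ge2$. Let $(S_k)_{k\ge k_0}$ be positive, strictly decreasing and summable, and let $(w_k)_{k\ge k_0}$ be positive and nonincreasing. Define
$$y_k=\frac{w_k}{S_k},\qquad\pi_k=1-\frac{S_{k+1}}{S_k},\qquad g_k=\frac{bS_k+w_k-w_{k+1}}{S_k-S_{k+1}},\qquad x_k=g_k-\frac{k+1}{q}.$$
We assume that
$$y_k+g_k=O(k),\qquad\sum_{k\ge k_0}e^{-y_k/2}\le\frac14.\tag{3.1}$$

Split $[0,T)$ into infinitely many consecutive intervals. They carry rounds $k=k_0,k_0+1,\dots$ of a game, each round having two stages.

* In the first stage we observe an event $C_k$, determined by the increments of the doubted noise during that stage, with
$$P(C_k)=\frac{1-e^{-y_k}}{e-e^{-y_k}}<\frac1e.$$
If $C_k$ fails, the game stops and $X=-k/q$.
* In the second stage we observe an event $C_k'$ of probability $\pi_k$, determined by the increments of $B$ during that stage. If it occurs, the game stops and $X=x_k$. Otherwise the next round is played.

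The last round $\ell$ satisfies $P(\ell\ge k)\le e^{k_0-k}S_k/S_{k_0}$. Hence
$$E[e^\ell]\le\frac{e^{k_0}}{S_{k_0}}\sum_kS_k<\infty.\tag{3.2}$$

The idea is that the optimal model nearly suppresses the failure of $C_k$, which adds one unit to the log-density in each round. It cannot affect $C_k'$, so the tail of the log-density is set by the probabilities $\pi_k$.

**Proposition 3.1.** *The loss $X$ has a unique optimal probability $Q$, and $Q\sim P$. For all integers $n\ge1$ and $m>k_0$,*
$$Q(L_T>n)\ge\frac{3S_{n+k_0}}{4S_{k_0}},\tag{3.3}$$
$$\mathrm{err}_n(X)\ge\frac1{8S_{k_0}}\min\Big(w_m,\ \sum_{k_0\le k<m}(S_k-S_{k+1})(x_k-n)^+\Big).\tag{3.4}$$

*Proof.* **Step 1: the candidate.** In each round that is played, multiply the density by $e$ on $C_k$ and by $e^{-y_k}$ off $C_k$. Each factor has mean one. The partial product up to the start of round $k$ gives mass at most $S_k/S_{k_0}$ to $\{\ell\ge k\}$, and this tends to $0$. So the full product $D_T$ has mean one and defines a probability $Q\sim P$.

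We have $|L_T|=O(\ell)$ and $E_Q[\ell]<\infty$, so $Q$ has finite entropy. Its density process moves only with the doubted noise, so $Q\in\mathcal Q_f$. Given that round $k$ is played, $C_k$ fails with $Q$-probability $\theta_k\le e^{-y_k}$.

**Step 2: verification.** Define a process $V$ at the endpoints of the stages. It equals $y_k-k/q$ at the start of round $k$, then $y_k-k/q+1$ once $C_k$ has occurred, and $X$ once the game has stopped.

During a first stage, $V$ and $L$ have the same increment. During a second stage, $L$ is constant. The definition of $g_k$ reads $y_k+b=\pi_kg_k+(1-\pi_k)y_{k+1}$, that is,
$$y_k-\frac kq+1=\pi_kx_k+(1-\pi_k)\Big(y_{k+1}-\frac{k+1}q\Big).$$
Under any $Q'\in\mathcal Q_f$, the event $C_k'$ is independent of the past and has probability $\pi_k$. Thus $V-L$ is a $Q'$-martingale along the stages.

By (3.1), $|V|+|L|$ is bounded along the stages by a constant times $\ell$. By (3.2) and the entropy inequality, $\ell\in L^1(Q')$. Dominated convergence gives $E_{Q'}[X]=V_0+E_{Q'}[L_T]$, and hence
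$$J_X(Q')=V_0-H(Q'|Q).$$
So $Q$ is the unique optimal probability, and
$$\mathrm{err}_n(X)=\inf_{Q'\in\mathcal Q_f}\big\{H(Q'|Q)+E_{Q'}[(X-n)^+]\big\}.\tag{3.5}$$

**Step 3: the lower bounds.** Fix $Q'\in\mathcal Q_f$. Let $\theta'_k$ be the $Q'$-probability that $C_k$ fails given that round $k$ is played, with $\theta_k'=0$ if that event is null. Put $a_k=\prod_{k_0\le j<k}(1-\theta_j')$. Then
$$Q'(\ell\ge k)=a_k\frac{S_k}{S_{k_0}},\qquad Q'(\{\ell=k\}\cap C_k)=a_{k+1}\frac{S_k-S_{k+1}}{S_{k_0}}.\tag{3.6}$$
For $Q'=Q$, (3.1) gives $a_k\ge3/4$. On $\{\ell=k\}\cap C_k$ we have $L_T=k-k_0+1$. Summing over $k\ge n+k_0$ proves (3.3).

For general $Q'$, suppose first that $a_m\ge1/2$. Then (3.6) gives
$$E_{Q'}[(X-n)^+]\ge\frac1{2S_{k_0}}\sum_{k_0\le k<m}(S_k-S_{k+1})(x_k-n)^+.$$
Suppose now that $a_m<1/2$. Write $\mathrm{kl}(\theta'|\theta)$ for the relative entropy of two Bernoulli laws. For $u\ge0$, the entropy inequality gives
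$$\mathrm{kl}(\theta'|\theta)\ge u\theta'-\log\big(1+\theta(e^u-1)\big)\ge u(\theta'-\theta e^u).$$
In round $k<m$, we use this with $u=w_m/(2S_k)\le y_k/2$. The chain rule for entropy, applied to the outcomes of the rounds before $m$, yields
$$H(Q'|Q)\ge\sum_{k_0\le k<m}a_k\frac{S_k}{S_{k_0}}\,\mathrm{kl}(\theta_k'|\theta_k)\ge\frac{w_m}{2S_{k_0}}\sum_{k_0\le k<m}a_k\big(\theta_k'-e^{-y_k/2}\big).$$
The terms $a_k\theta_k'$ add up to $1-a_m>1/2$. By (3.1), the right-hand side is therefore at least $w_m/(8S_{k_0})$. Together with (3.5), the two cases prove (3.4). ∎

### 3.2 The lower bounds

**Theorem 3.2.** *Consider (M1) or (M2), and let $p>1$ and $q\in(0,\infty]$. There are constants $M$ and $C$, depending only on $p$ and $q$, with the following properties.*

1. *Let $(\epsilon_n)_{n\ge1}$ be nonnegative and nonincreasing, with $\sum_nn^{\kappa-2}\epsilon_n\le1$. There is $X\in\mathcal X(p,q,M)$, with a unique optimal probability $Q\sim P$, such that for all $n\ge1$,*
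$$Q(L_T>n)\ge n^{-\kappa}/C,\qquad\mathrm{err}_n(X)\ge\epsilon_n/C.$$
2. *For every $\varepsilon\in(0,1/2]$, there are $X,X'\in\mathcal X(p,q,M)$ such that*
$$E|X-X'|\le\varepsilon,\qquad\rho(X)-\rho(X')\ge(\log1/\varepsilon)^{1-\kappa}/C.$$

*Proof.* All constants in this proof depend only on $p$ and $q$. Fix an integer $\Lambda\ge p(2+1/q)$ and set
$$w_k=\epsilon_{\lceil k/(2\Lambda)\rceil}+k^{1/2-\kappa},\qquad k\ge1.$$
Then $\sum_kk^{\kappa-2}w_k\le C$. By monotonicity, $w_k\le Ck^{1-\kappa}$, and likewise $\epsilon_n\le Cn^{1-\kappa}$. Since $j^{\kappa-1}\le C\sum_{i\le j}i^{\kappa-2}$, exchanging the order of summation gives
$$\sum_jj^{\kappa-1}(w_j-w_{j+1})\le C.\tag{3.7}$$

For $k\ge k_1:=\lceil\kappa\rceil+1$, let $u_k=\prod_{k_1\le j<k}(1-\kappa/j)$, which is comparable to $k^{-\kappa}$. Define
$$S_k=u_k\Big(1+\sum_{j\ge k}\frac{\kappa(w_j-w_{j+1})}{b\,j\,u_{j+1}}\Big).$$
By (3.7), $S_k$ is also comparable to $k^{-\kappa}$. A direct computation gives
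$$S_k-S_{k+1}=\frac\kappa{bk}\,(bS_k+w_k-w_{k+1})\ge\frac{\kappa S_k}k.\tag{3.8}$$
Hence $g_k=bk/\kappa=k/p+k/q$ and $x_k=k/p-1/q$. Moreover $\sqrt k/C\le y_k\le Ck$, so (3.1) holds for some $k_0\ge k_1$ depending only on $p$ and $q$.

The resulting loss satisfies $pX^+\le\ell$. It satisfies $qX^-\le\ell$ if $q<\infty$, and $X\ge0$ if $q=\infty$. By (3.2), $X\in\mathcal X(p,q,M)$ for a suitable $M$. The tail bound follows from (3.3).

Let $n\ge k_0$ and $m=2\Lambda n$. For $\Lambda n\le k<m$, we have $x_k-n\ge n$, and (3.8) gives $S_k-S_{k+1}\ge n^{-\kappa-1}/C$. So the sum in (3.4) is at least $n^{1-\kappa}/C$. Since $w_m=\epsilon_n+m^{1/2-\kappa}$, we obtain
$$\mathrm{err}_n(X)\ge(\epsilon_n+n^{1/2-\kappa})/C.$$
For $n<k_0$, we have $\mathrm{err}_n(X)\ge\mathrm{err}_{k_0}(X)\ge1/C\ge\epsilon_n/C$. This proves assertion 1.

For assertion 2, let $n=\lceil\log(M/\varepsilon)\rceil$. Apply assertion 1 to the sequence $\epsilon_k=\mathbf 1_{\{k\le n\}}/\sum_{i\le n}i^{\kappa-2}$, and take $X'=X\wedge n$. Then $E|X-X'|\le Me^{-pn}\le\varepsilon$ and $\rho(X)-\rho(X')\ge n^{1-\kappa}/C$. ∎

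Theorems 2.5 and 3.2 thus characterize the possible rates in (M1) and (M2). A nonnegative nonincreasing sequence is $O(\mathrm{err}_n(X))$ for some $X$ with $E[e^{pX^+}+e^{qX^-}]<\infty$ if and only if it is summable against $n^{\kappa-2}$.

We next show that Corollary 2.6 is also optimal.

**Theorem 3.3.** *Consider (M1) or (M2), and let $\epsilon_n\ge0$ satisfy $n^i\epsilon_n\to0$ for every $i$. There are a nonnegative $X\in L^{\exp}$, with a unique optimal probability $Q\sim P$, and a constant $C$ depending on the sequence, such that for all $n\ge1$,*
$$Q(L_T>n)\ge\epsilon_n/C,\qquad\mathrm{err}_n(X)\ge\epsilon_n/C.$$

*Proof.* Take $q=\infty$, and choose $k_0\ge8$ with $\sum_{k\ge k_0}e^{-\sqrt k/2}\le1/4$. Put $m(n)=4n^2+k_0+1$ and $\tilde\epsilon_k=\sup\{\epsilon_n:m(n)\ge k\}$. This sequence also decays faster than any power.

Choose integers $k_0=j_2<j_3<\cdots$ with $j_i\ge4i$, such that $\tilde\epsilon_k\le k^{-2i}$ whenever $i\ge3$ and $k\ge j_i$. Define
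$$\pi_k=\frac ik\quad(j_i\le k<j_{i+1}),\qquad S_k=\prod_{k_0\le j<k}(1-\pi_j),\qquad w_k=\sqrt k\,S_k.$$
Since $\pi_k\ge2/k$, the sequence $S$ is summable and $w$ is nonincreasing. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, we have $S_k\ge k^{-2i}$ for $j_i\le k<j_{i+1}$. Hence $S_k\ge\tilde\epsilon_k/C$ for all $k\ge k_0$.

Here $y_k=\sqrt k$ and $x_k=g_k=y_{k+1}+(1+y_k-y_{k+1})/\pi_k$. Therefore
$$\sqrt k\le x_k\le\sqrt{k+1}+1/\pi_k=o(k).$$
So (3.1) holds, and (3.2) shows that $X\in L^{\exp}$.

Let $m=m(n)$ and $k=m-1$. Then $x_k\ge2n$, and
$$(S_k-S_{k+1})(x_k-n)\ge\tfrac12(S_k-S_{k+1})g_k\ge\tfrac12S_m.$$
Also $w_m\ge S_m$ and $S_{n+k_0}\ge S_m\ge\epsilon_n/C$. The claims now follow from (3.3) and (3.4). ∎

**Remark 3.4.** Take $\epsilon_n=e^{-\sqrt n}$. Then $E[D_T^{1+\delta}]=E_Q[e^{\delta L_T}]=\infty$ for every $\delta>0$. Moreover, $\|X-X\wedge n\|_{L^s}=O(e^{-n})$ for every $s<\infty$, while $\mathrm{err}_n(X)\ge e^{-\sqrt n}/C$.

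In (M1), for $X\in L^{\exp}$, the value $\rho(X)$ is the initial value $Y_0$ of the solution with all exponential moments of
$$Y_t=X+\int_t^T\tfrac12|Z^1_s|^2\,ds-\int_t^TZ_s\,dW_s$$
(Fan et al., 2024, Theorem 3.2(i)). So the stability theorem of Briand and Hu (2008) has no Hölder version in any $L^s$ norm with $s<\infty$, even for this generator.

## 4 General penalties with jumps

We now drop $(\mathcal A_m)$. Let the filtration be generated by $W$ and an independent Poisson random measure with intensity $dt\,\lambda(dx)$. Assume that $\lambda$ has sets of arbitrarily small positive measure. Consider the constraint on the entropy rate
$$r(\eta,\psi)=0\ \text{ if }h(\eta,\psi)\le1,\qquad r(\eta,\psi)=\infty\ \text{ otherwise}.\tag{4.1}$$
It satisfies $(\mathcal A_r)$ with $K=1$. Without jumps, this rate would be covered by Corollary 2.6.

**Theorem 4.1.** *In this model, let $\epsilon_n\in[0,1/2]$ tend to $0$. There is a nonnegative $X\in L^{\exp}$, with a unique optimal probability $Q\sim P$, such that for all $n\ge1$,*
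$$E_Q[(L_T-n)^+]\ge T\epsilon_n/2,\qquad\mathrm{err}_n(X)\ge T\epsilon_n/2.$$
*In particular, for any Borel function $\Phi\ge0$ with $\Phi(x)/x\to\infty$, the loss can be chosen so that $E_Q[\Phi(L_T^+)]=\infty$.*

*Proof.* **Step 1: the loss.** Choose integers $1=n_0<n_1<\cdots$ such that $\epsilon_n\le2^{-k}/k$ for $n\ge n_{k-1}$. Split $[0,T)$ into intervals $I_k$ of length $T2^{-k}$, $k\ge1$. Choose sets $E_k$ of positive measure so small that the number $u_k>0$ defined by $\lambda(E_k)f(e^{u_k}-1)=1$ satisfies $u_k\ge2k(n_k+T)$. Then
$$\lambda_k:=\lambda(E_k)e^{u_k}=\frac1{u_k-1+e^{-u_k}}\in\Big[\frac1{u_k},\frac2{u_k}\Big]\subset[0,1].$$
Put $x_k=u_k/k$, $N_k=\mu(I_k\times E_k)$ and $X=\sum_kx_kN_k$. For every $\theta>0$,
$$\log E[e^{\theta X}]=\sum_k|I_k|\lambda(E_k)(e^{\theta x_k}-1)\le\sum_k|I_k|e^{(\theta/k-1)u_k}<\infty.$$
Thus $X\in L^{\exp}$.

**Step 2: the optimal probability.** Let $Q\sim P$ have characteristics $\eta=0$ and $\psi_t=(e^{u_k}-1)\mathbf 1_{E_k}$ for $t\in I_k$. Then $\gamma_0(Q)=0$, $E_Q[N_k]=|I_k|\lambda_k$, and
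$$L_T=\sum_ku_kN_k-\sum_k|I_k|(\lambda_k-\lambda(E_k))\ge\sum_ku_kN_k-T.$$
If $h(\eta',\psi')\le1$, Jensen's inequality gives $\int_{E_k}(1+\psi')\,d\lambda\le\lambda_k$. Equality forces $\eta'=0$ and $\psi'=(e^{u_k}-1)\mathbf 1_{E_k}$. Therefore
$$\rho\Big(\sum_kz_kN_k\Big)=\sum_kz_k|I_k|\lambda_k\qquad\text{whenever }0\le z_k\le x_k.$$
Every optimal probability for $X$ has the same deterministic characteristics as $Q$. These determine the law of $(W,\mu)$, so $Q$ is the only optimal probability.

**Step 3: the lower bounds.** Let $n_{k-1}\le n<n_k$. We have $X\wedge n\le\sum_j(x_j\wedge n)N_j$ and $x_k\ge2n$. Hence
$$\mathrm{err}_n(X)\ge(x_k-n)|I_k|\lambda_k\ge\frac{T2^{-k}}{2k}\ge\frac{T\epsilon_n}2.$$
Since $N_k$ is an integer, $(L_T-n)^+\ge(u_k-T-n)N_k\ge u_kN_k/2$. The $Q$-expectation of the last term is at least $T2^{-k}/2\ge T\epsilon_n/2$.

Finally, let $\delta_n=\sup_{x>n}x/\Phi(x)$, which tends to $0$. For large $n$, $E_Q[(L_T-n)^+]\le\delta_nE_Q[\Phi(L_T^+)]$. Choosing $\epsilon_n=\min(1/2,\sqrt{\delta_n})$ forces $E_Q[\Phi(L_T^+)]=\infty$. ∎

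## 5 Appendix

The following lemma adapts the proof of Proposition 2.5 in Kaakaï et al. (2022), with Lenglart's inequality in place of their Lindeberg condition. That condition requires $|\psi^n|^2\mathbf 1_{\{|\psi^n|\ge\epsilon\}}\star\nu_T\to0$ in probability, for $\epsilon\in(0,1]$, whenever the locally square integrable martingales $\psi^n\star\tilde\mu$ tend to $0$ a.s. at each time. It is not available in our Poisson models: the functions $\psi^n=\sqrt n\,\mathbf 1_{(0,1/n]\times G}$, with $0<\lambda(G)<\infty$, violate it.

**Lemma 5.1.** *Assume $(\mathcal A_r)$, and let $(Q_j)$ satisfy $\sup_j\gamma_0(Q_j)<\infty$. There is $Q\in\mathcal Q_f$ such that $J_X(Q)\ge\liminf_jJ_X(Q_j)$ for every $X\in\mathcal X$ that is bounded above.*

*Proof.* We have
$$\gamma_0(Q)=E\int_0^TD_{t-}\,r(t,\eta_t,\psi_t)\,dt.$$
The triple $(D_-,D_-\eta,D_-\psi)$ depends linearly on $D_T$, and $(x,y,z)\mapsto x\,r(t,y/x,z/x)$ is convex. So $\gamma_0$ is convex.

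The entropies of the $Q_j$ are bounded, so their densities are uniformly integrable. By Komlós' lemma, there are $\bar Q_j\in\mathrm{conv}(Q_j,Q_{j+1},\dots)$ whose densities $D_T^j$ converge a.s. and in $L^1$ to the density $D_T$ of a probability $Q$. By the weak type inequalities for the maximal function and the square function of a martingale, $\sup_t|D_t^j-D_t|$ and $[D^j-D]_T$ tend to $0$ in probability.

Let $U^j=D^j_-\psi^j-D_-\psi$. The increasing process $(|U^j|^2\wedge1)\star\mu$ is dominated by $[D^j-D]$ and has jumps of size at most $1$. By Lenglart's inequality (Jacod and Shiryaev, 2003, I.3.30), $(|U^j|^2\wedge1)\star\nu_T\to0$ in probability. The continuous part of $[D^j-D]$ gives $\int_0^T|D^j_{t-}\eta^j_t-D_{t-}\eta_t|^2dt\to0$ in probability.

Pass to a subsequence that realizes $\liminf_j\gamma_0(\bar Q_j)$. Along a further subsequence, for $P\otimes dt$-almost every point of $\{D_->0\}$, we have $D^j_-\to D_-$, $\eta^j\to\eta$, and $\psi^j\to\psi$ $\lambda$-a.e. Lower semicontinuity of $r$ and Fatou's lemma give $\gamma_0(Q)\le\liminf_j\gamma_0(\bar Q_j)$.

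If $X$ is bounded above, Fatou's lemma also gives $E_Q[X]\ge\limsup_jE_{\bar Q_j}[X]$. By concavity of $J_X$,
$$J_X(Q)\ge\limsup_jJ_X(\bar Q_j)\ge\liminf_jJ_X(Q_j).\qquad∎$$
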